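# VARIATIONAL INEQUALITIES WITH A CUBICALLY MONOTONE OPERATOR IN A NONREFLEXIVE SPACE

Claude

*Autonomous unpublished manuscript*

UDC 517.98+519.6

We construct a nonreflexive Banach space and an operator on it, with modulus of monotonicity $t^3$, for which every variational inequality over a nonempty closed convex set has a unique solution. For this operator, a suitable pivot space, and bounded constraint sets, we prove convergence of the iterative penalty method. The modulus is best possible: on a nonreflexive space, the modulus of an everywhere defined monotone operator is always $O(t^3)$ as $t\to0$.

All spaces are real. For a Banach space $V$, we write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $V$ and $V^*$, and $\langle\cdot,\cdot\rangle$ for the pairing. Given $A:V\to V^*$, $f\in V^*$, and a nonempty closed convex set $K\subset V$, consider the problem
$$u\in K,\qquad \langle Au-f,v-u\rangle\ge0\quad\forall v\in K.\tag{1}$$
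Kovtunenko's iterative penalty method [1], like the existence theory behind it [2], presupposes that $V$ is reflexive. For potential operators this assumption is unavoidable. If the subdifferential of a continuous convex function maps $V$ onto $V^*$, then $V$ is reflexive (see [3, 4]), and a uniformly convex function bounded on a ball forces superreflexivity [5]. A Lipschitz strongly monotone operator even forces $V$ to be isomorphic to a Hilbert space [6]. Yao [4, Problem 3.22] asked, in terms of ultramaximal monotonicity, whether reflexivity is likewise forced by general monotone operators. We show that it is not, even when
$$\langle Au-Av,u-v\rangle\ge\|u-v\|^3,\qquad \|Av\|_*\le C\|v\|^2\qquad\forall u,v\in V.\tag{2}$$

Below, $c$ and $C$ denote positive constants, which are absolute in Lemmas 1–4. The letters $L$ and $\lambda$ run over the integer powers of 2, and $\theta=10^{-4}$.

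Identify a finitely supported sequence $F=(F_i)_{i\ge1}$, supplemented by $F_0=0$, with its piecewise linear interpolant. The integers are called *nodes*. Put
$$N_\rho(F)=\sup_{t_0<\dots<t_m}\sum_i\bigl(|F(t_i)-F(t_{i-1})|-\rho\bigr)_+,\qquad \|F\|^3=\int_0^\infty\rho N_\rho(F)\,d\rho .$$
The last functional is even, convex, and homogeneous of degree 3. Hence $\|\cdot\|$ is a norm, and $c\max|F|\le\|F\|\le C\operatorname{Var}F$. Let $V$ be the completion; it is a space of the kind studied by Pisier and Xu [7].

Let $\nu_\rho(F)$ be the largest number of nonoverlapping intervals over each of which $F$ changes by $\pm\rho$. Then $N_\rho\le\rho\nu_\rho\le2N_{\rho/2}$, and therefore
$$c\|F\|^3\le\sum_\lambda\lambda^3\nu_\lambda(F)\le C\|F\|^3,\qquad \sum_LL^2N_{\mu L}(F)\le C\mu^{-2}\|F\|^3\quad(\mu>0).\tag{3}$$

Repeating terms does not change the norm, and deleting terms does not increase it. Thus the unit vectors $\mathbf e_i$ form a monotone basis of $V$, and $V\subset c_0$. The bounded sequence $\mathbf e_1+\dots+\mathbf e_n$ has no weak cluster point, so $V$ is not reflexive.

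For successive blocks $v^k$ separated by zeros we have $N_\rho(\sum v^k)\le\sum N_{\rho/2}(v^k)$, whence $\|\sum v^k\|^3\le4\sum\|v^k\|^3$. No functional can therefore stay above a positive constant on infinitely many such blocks of norm 1. Consequently, the finitely supported functionals are dense in $V^*$.

We first work in $E_n=\{F:F_i=0\text{ for }i\ge n\}$, $n\ge2$, with estimates independent of $n$. The oscillation of $F$ on $[a,b]$ is denoted by $\operatorname{osc}[a,b]$. For a monotone, possibly multivalued, operator $B$ on $E_n$, let $q_B(F,H)$ be the derivative at $s=0$ of the nondecreasing function $s\mapsto\langle B(F+sH),H\rangle$. It exists at almost every point of each line parallel to $H$. Estimates involving it are asserted where it exists.

Our operator has two parts. The first is potential and compares the values of $H$ at extrema of $F$. Call a node $e$ *$L$-extremal* if either $e=0$, or there are nodes $e'<e<e''$ in $[0,n]$ such that $F(e)$ is the maximum or minimum of $F$ on $[e',e'']$ and differs by at least $L$ from both $F(e')$ and $F(e'')$. Put
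$$T_L=\sup\sum_k\bigl(H(b_k)-H(a_k)\bigr)^2,$$
where the supremum is over families of nonoverlapping intervals $[a_k,b_k]$ with $L$-extremal endpoints and $\operatorname{osc}[a_k,b_k]\le10^5L$.

**Lemma 1.** *There is a convex function $\Phi$ on $E_n$ such that $0\le\Phi(F)\le C\|F\|^3$ and, whenever $F_1,\dots,F_{n-1}$ are distinct and nonzero,*
$$q_{\partial\Phi}(F,H)\ge c\sum_LLT_L.$$

PROOF. Put $\Theta(x)=(L^2+x^2)^{1/2}$. Let $\Phi_L(F)$ be the supremum of
$$\sum_{i=1}^m\Bigl(F(t_{2i-1})-F(t_{2i})-\frac L2\Bigr)+\theta\sum_{0\le i<j\le2m}\frac{\Theta(F(t_i)-F(t_j))}{(j-i)^{3/2}}\tag{4}$$
over $m\ge0$ and nodes $0=t_0\le t_1\le\dots\le t_{2m}\le n$. Set $\Phi=\sum_LL^2\Phi_L$. This function is convex and nonnegative.

The numerators in (4) with $j-i=d$ sum to at most $4mLd^{1/3}+dN_{Ld^{1/3}}(F)$. Since $\sum d^{-7/6}<7$, expression (4) does not exceed
$$N_{L/4}(F)+\sum_{d\ge1}d^{-1/2}N_{Ld^{1/3}}(F)-mL/8 .$$
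So the supremum is attained, and (3) gives the upper bound for $\Phi$.

Inserting a new node $t$ into the list does not decrease the second sum in (4). Indeed, let $t_i$ stand $a$ places before $t$ and let $t_j$ stand $b$ places after it. The term $(i,j)$ decreases by at most
$$\bigl((a+b-1)^{-3/2}-(a+b)^{-3/2}\bigr)\bigl(\Theta(F(t_i)-F(t))+\Theta(F(t_j)-F(t))\bigr).$$
By telescoping, the total decrease is at most the sum of the new terms.

Take a maximizing list and put $t_{2m+1}=n$. Then $F$ cannot fall by $L$ inside $[t_{2i},t_{2i+1}]$ or rise by $L$ inside $[t_{2i-1},t_{2i}]$, because inserting two nodes would increase (4). Also, the second term of (4) has Lipschitz constant less than 1 in each $F(t_i)$. Hence, for $1\le i\le2m$, the node $t_i$ maximizes $F$ on $[t_{i-1},t_{i+1}]$ if $i$ is odd and minimizes it if $i$ is even.

It follows that the list contains every $L$-extremal node. Suppose that such a maximum point $e$ lies in $(t_i,t_{i+1})$. If $i$ is even, then $t_{i+1}=n$ or $F(t_{i+1})>F(e)$. So $e''\le t_{i+1}$, and there is a forbidden fall. If $i$ is odd, then $F(t_i)>F(e)$. So $e'>t_i$, and there is a forbidden rise. Minimum points are treated in the same way.

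With the list fixed, (4) is a smooth minorant of $\Phi_L$ touching it at $F$. Use these minorants for finitely many $L$ and an affine minorant for the rest of $\Phi$. Comparing second derivatives and exhausting the values of $L$, we find
$$q_{\partial\Phi}(F,H)\ge c\sum_LL\sum(j-i)^{-3/2}\bigl(H(t_i)-H(t_j)\bigr)^2,$$
where the inner sum is over $i<j$ with $|F(t_i)-F(t_j)|\le10^5L$.

It remains to check that any numbers $h_a,\dots,h_b$ satisfy
$$(h_a-h_b)^2\le CQ,\qquad Q=\sum_{a\le i<j\le b}(j-i)^{-3/2}(h_i-h_j)^2.$$
Let $m_l$ be the mean of the first $\min\{2^l,b-a+1\}$ of these numbers. Jensen's inequality gives $(m_{l+1}-m_l)^2\le C2^{-l/2}Q$. Hence $h_a$ is within $CQ^{1/2}$ of the overall mean, and the same holds for $h_b$. ∎

The second part of the operator is not potential. It is a superposition of elastoplastic elements of all sizes, as in the Prandtl–Ishlinskii model, each element being a planar stop operator (see [8]). Put
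$$g(y)=2+\theta(2y-y^2/2),\qquad Z=\{(x,y):0\le y\le1,\ 2y-1\le x\le g(y)\}.$$
The set $Z$ is convex, its horizontal sections have lengths between 1 and 3, and $\theta\le g'\le2\theta$.

For an input $F\in E_n$, define a path $z=(x,y)$ in $Z$, with $z(0)=0$ and $p=F-x$, by the following rules.

(a) If $x=g(y)$ and $F'>0$, then $z$ slides along the right side with $dy=g'(y)\,dp$ while $y<1$, and rests when $y=1$.

(b) If $x=2y-1$ and $F'<0$, then $z$ slides along the left side with $dy=2\,dp$ while $y>0$, and rests when $y=0$.

(c) Otherwise $dx=dF$ and $dy=0$.

Thus $(dF,0)=dz+(dp,-dy)$, where $(dp,-dy)$ lies in the outward normal cone of $Z$ at $z$. Times of type (a) and (b) are called *upward* and *downward pushes*. Let $\Sigma$ be the set of upward pushes with $y<1$.

Split the pushes into maximal groups of the same direction. Let $e_1<\dots<e_m$ be the nodes at which the groups end, and put $e_0=0$. The levels $\ell_-=p+2y-1$ and $\ell_+=p+g(y)$ enclose $F$. Both rise during upward pushes, when $F=\ell_+$. Both fall during downward pushes, when $F=\ell_-$. At other times they are constant. Hence $e_0,\dots,e_{m-1}$ are 1-extremal and
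$$|F(e_i)-F(e_{i-1})|\ge\max\{1,\ |p(e_i)-p(e_{i-1})|\}.\tag{5}$$

Put $p_L[F]=L\,p[F/L]$ and
$$\langle DF,H\rangle=\sum_LL\int_0^nH\,d\bigl(p_L[F]-p_L[-F]\bigr).$$
The series converges locally uniformly, since $\operatorname{Var}p_L\le\operatorname{Var}F$ and $p_L=0$ for $L>\max|F|$.

**Lemma 2.** *The operator $D$ is continuous and monotone, and $\langle DF,H\rangle\le C(\|F\|^3+\|H\|^3)$.*

PROOF. Let $\Delta$ denote the difference of the quantities belonging to two inputs $F$ and $\tilde F$. By normality, $\Delta z\cdot(dp,-dy)\ge0\ge\Delta z\cdot(d\tilde p,-d\tilde y)$. On $\Sigma$ we have $dp\ge dF/2$ and
$$\Delta z\cdot(1,-g'(y))\ge g(y)+g'(y)(\tilde y-y)-g(\tilde y)=\tfrac\theta2(\Delta y)^2.$$
Therefore
$$\int_0^t\Delta x\,d\Delta F\ge\frac12|\Delta z(t)|^2+\frac\theta4\int_{\Sigma\cap[0,t]}(\Delta y)^2\,dF.\tag{6}$$
In particular $\max|\Delta z|\le2\operatorname{Var}\Delta F$, which gives continuity. For $t=n$ the left side of (6) equals $\int\Delta F\,d\Delta p$. So every summand of $D$ is monotone.

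Let $H^\lambda(t)$ be the last point of $\lambda\mathbb Z$ visited by $H$ up to time $t$, and put $H_\lambda=H^\lambda-H^{2\lambda}$. These functions vanish at $0$ and $n$, and
$$H=\sum_\lambda H_\lambda,\qquad |H_\lambda|\le3\lambda,\qquad \operatorname{Var}H_\lambda\le3\lambda\nu_\lambda(H).$$
For $\lambda\le L$ we use $|\int H_\lambda\,dp_L|\le3\lambda\operatorname{Var}p_L$. For $\lambda>L$ we have $|p_L-p_\lambda|\le6\lambda$, so integration by parts gives
$$\Bigl|\int H_\lambda\,dp_L\Bigr|\le3\lambda\operatorname{Var}p_\lambda+6\lambda\operatorname{Var}H_\lambda.$$
Multiplying by $L$ and summing, we get the bound $C\sum_\lambda\lambda^2(\operatorname{Var}p_\lambda+\operatorname{Var}H_\lambda)$. By (5), $\operatorname{Var}p_\lambda\le2N_{\lambda/2}(F)$. Now apply (3), and repeat the argument for $-F$. ∎

For $t>0$, let $t^-$ be the last time before $t$ at which $F$ takes the value $F(t)$, with $t^-=0$ if there is none. Put $R(t)=\operatorname{osc}[t^-,t]$. We use these notions only when $F$ has no constant pieces in $[0,n]$.

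Let $G_L$ be the set of noninteger $t\in(0,n)$ such that $R(t)\ge4L$ and, for some $t_0\le t$,
$$R(t_0)\ge4L,\qquad \operatorname{osc}[t_0^-,t]\le4000L.$$
Given a function $h_L$ on $G_L$ and an interval $I$, put
$$\omega_L(I)=\sup\{|h_L(t)-h_L(t')|:\ t,t'\in I\cap G_L,\ t\le t',\ \operatorname{osc}[t,t']\le4000L\},$$
with $\sup\emptyset=0$. Let $M_L$ be the supremum of $\sum_I\omega_L(I)^2$ over finite families of nonoverlapping intervals.

**Lemma 3.** *For almost every $F\in E_n$ and every $H\in E_n$ there are functions $h_L$ such that*
$$\sum_L\Bigl(\int_{G_L}(H-h_L)^2\,|dF|+LM_L\Bigr)\le C\bigl(q_D(F,H)+q_{\partial\Phi}(F,H)\bigr).\tag{7}$$

PROOF. Given $F_1,\dots,F_{i-1}$, there are only countably many values of $F_i$ at which some element, with input $F$ or $-F$, is on the borderline between two regimes. By Fubini's theorem, we may assume that these values are avoided for $1\le i<n$, and that $F_1,\dots,F_{n-1}$ are distinct and nonzero. By scaling, it suffices to examine $L=1$.

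Let $t\in G_1$ and $F'(t)>0$. We claim that $t\in\Sigma$. There is $s<t$ with $F(s)\le F(t)-4$ and $F<F(t)$ on $[s,t)$. Since $\ell_+(s)\le F(s)+3$, and $\ell_+$ rises only together with $F$, the time $t$ is an upward push. In the same way, each $t\in G_1$ with $F'(t)<0$ is a downward push.

While $y>0$, we have both $dy\le2\,dp$ and $dy\le2\theta\,dp$. By the first inequality, $F=p+x$ cannot fall by 4 while $y>0$. Either $t_0^-=0$, or $F$ does fall by 4 inside $[t_0^-,t_0]$. So $y$ vanishes somewhere on that interval. Integrating the second inequality from the last zero of $y$ before $t$, we get $y(t)\le2\theta(4000+4)<1$. This proves the claim.

If $t$ belongs to the $i$th group, put $e(t)=e_{i-1}$ and $h_1(t)=H(e(t))$. For $t\in G_1$ with $F'(t)<0$, define $e(t)$ and $h_1(t)$ in the same way from the input $-F$.

Write $y_i=y(e_i)$, and let a dot denote the derivative with respect to $F$ in the direction $H$. If $i\ge2$ and $t\in\Sigma$ lies in the $i$th group, then
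$$F(t)-F(e_{i-1})=g(y(t))-(2y_{i-1}-1)+\int_{y_{i-1}}^{y(t)}\frac{d\eta}{g'(\eta)}.$$
By our choice of $F$, the regimes persist under small perturbations. Hence, for almost every such $t$,
$$H(t)-H(e_{i-1})=\Bigl(g'+\frac1{g'}\Bigr)(y(t))\,\dot y(t)-\Bigl(2+\frac1{g'(y_{i-1})}\Bigr)\dot y_{i-1}.\tag{8}$$
This also holds for $i=1$, with $\dot y_0=0$, and it holds at $t=e_i$ when $i<m$ and $y_i<1$. Similarly, a downward group with $i<m$ and $y_i>0$ gives
$$H(e_i)-H(e_{i-1})=\tfrac52\dot y_i-\bigl(g'(y_{i-1})+\tfrac12\bigr)\dot y_{i-1}.$$
In all these cases the oscillation of $F$ since the time $e_{i-1}$ is at most $2/\theta$. For the remaining groups with $i<m$ the state ends at rest, and $\dot y_i=0$.

Thus either $\dot y_i=0$, or
$$|\dot y_i|\le a_i|\dot y_{i-1}|+|H(e_i)-H(e_{i-1})|,$$
where $a_i=3$ for upward groups and $a_i=1/4$ for downward groups. The directions alternate, so $\sum_{i<m}\dot y_i^2\le CT_1$. The part of $\Sigma$ in one group has $|dF|$-measure at most $2/\theta$. Therefore (8) yields
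$$\int_{G_1\cap\{F'>0\}}(H-h_1)^2\,dF\le C\int_\Sigma\dot y^2\,dF+CT_1.$$
By (6) and Fatou's lemma, the last integral is at most a constant times the lower derivative of the corresponding summand of $s\mapsto\langle D(F+sH),H\rangle$. The input $-F$ handles the set $\{F'<0\}$.

Finally, $M_1\le4T_1$. To see this, choose an admissible pair $t\le t'$ in each interval of a nonoverlapping family. The nodes $e(t)$ and $e(t')$ are 1-extremal, and the oscillation between them is at most $10^5$. The pairs with $F'>0$ at both points give nonoverlapping intervals $[e(t),e(t')]$, because $e$ is nondecreasing on such points. The same holds for the pairs with $F'<0$ at both points. A mixed pair contains pushes of both directions for both inputs. Hence, for the next mixed pair, $e(t)$ and $e(t')$ do not precede the first point of the present pair. Taking every second mixed pair gives two more nonoverlapping families.

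Rescaling, summing over $L$, and using Lemma 1, we obtain (7). ∎

**Lemma 4.** *There is a multivalued operator $B_n$ from $E_n$ onto $E_n^*$ such that*
$$\langle b-\tilde b,F-\tilde F\rangle\ge c\|F-\tilde F\|^3,\qquad\|b\|_*\le C\|F\|^2\qquad\forall b\in B_nF,\ \tilde b\in B_n\tilde F.$$

PROOF. Let $B_n$ be the sum of $D+\partial\Phi$ and its conjugate by the time reversal $t\mapsto n-t$. Lemmas 1 and 2 give $\langle b,H\rangle\le C(\|F\|^3+\|H\|^3)$, which implies the second inequality. The first inequality will make this maximal monotone operator coercive, and hence surjective.

Fix $H$. For almost every $U$, Lemma 3 applies to $F=U+sH$ and to its reversal for almost all $s\in[0,1]$. For each $\lambda$, choose $\nu_\lambda(H)$ nonoverlapping intervals over which $H$ changes by $\pm\lambda$. For such an interval $I=[a,b]$, put
$$\mathcal E(I)=\sum_L\int_{I\cap G_L}\min\Bigl\{\lambda^2,\frac{|H-h_L|^3}{\lambda}\Bigr\}|dF|+\sum_{L\ge10^{-7}\lambda}(\lambda L)^{1/2}\omega_L(I)^2 .$$
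Summing geometric series in $\lambda$ and using (7), we get
$$\sum_\lambda\sum_I\mathcal E(I)\le C\bigl(q_D(F,H)+q_{\partial\Phi}(F,H)\bigr).\tag{9}$$
We shall prove that, for $s$ in a set of measure at least $1/2$, either $\mathcal E(I)$ or its time-reversed analog is at least $c\lambda^3$.

Suppose for definiteness that $H(b)=H(a)+\lambda$. Put $\eta_j=H(a)+j\lambda/6$ for $j=1,\dots,6$. Let $I_j$ end at the first time after $a$ when $H=\eta_j$, and begin at the last earlier time when $H=\eta_j-\lambda/100$. These intervals follow one another, and $|H-\eta_j|\le\lambda/100$ on $I_j$.

The increment of $F$ over $I_j$ is an affine function of $s$ with slope $\lambda/100$. So, for $s$ in a set of measure at least $1/2$, all six increments have modulus at least $2d_0$, where $d_0=\lambda/4800$. Fix such an $s$ and put $\Omega=\operatorname{osc}[a,b]$. After reversing time and the numbering if necessary, we may assume that the oscillation of $F$ between the right end of $I_3$ and $b$ is at least $\Omega/2$.

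Suppose that $\mathcal E(I)\le\tau^4\lambda^3$, where $\tau$ is a small absolute constant. Let $X_k$ be the set of those $t\in I$ for which there is an $L$ with $t\in G_L$ and $|H(t)-h_L(t)|>\tau\lambda2^{-k/4}$. Then $X_0\subset X_1\subset\cdots$. If $\tau$ is small enough,
$$\int_{X_k}|dF|\le\tau\lambda2^{3k/4}<2^kd_0,\qquad \omega_L(I)\le\tau\lambda2^{-k/4}\quad\text{for }L\ge10^{-7}2^k\lambda.\tag{10}$$

A *passage of size $d$* starting at a time $\alpha$ lasts until $|F-F(\alpha)|$ first equals $2d$. If it ends at the level $F(\alpha)\pm2d$, its *trace* is the set of first hitting times after $\alpha$ of the levels $F(\alpha)\pm v$, $d\le v\le2d$. The trace has $|dF|$-measure $d$. As $t$ runs through the trace, the intervals $[t^-,t]$ contain $\alpha$ and increase. Hence $R$ is nondecreasing and at least $d$ on the trace.

Fix $j\in\{1,2,3\}$ and build a chain of consecutive passages. The first starts at the left end of $I_j$ and has size $d_0$, so it ends in $I_j$. Let $\Pi_k$ be the trace of passage number $k$, let $t_k$ be its first point, and put $R_k=R(t_k)\ge d_k$. The next passage has size $d_{k+1}=2R_k$. We stop when the next passage would not end in $I$. Note that $d_k\ge2^kd_0$.

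The oscillation from the start of the chain to $b$ is at most $\sum4d_k+8R_{\rm last}\le16R_{\rm last}$. Hence
$$R_{\rm last}\ge\Omega/32.\tag{11}$$

Let $J_k$ extend from $t_k$ to the end of passage $k+1$, or to $b$ if $k$ is last. The intervals $J_k$ cover $[t_0,b]$. The oscillation from $t_k^-$ to the end of $J_k$ is at most $R_k+4d_k+8R_k\le13R_k$. Choose $L_k$ with $128L_k\le R_k<256L_k$. Then $L_k\ge10^{-7}2^k\lambda$. Apart from nodes, the set
$$\Gamma_k=\{t\in J_k:R(t)\ge R_k/32\}$$
lies in $G_{L_k}$, and it contains $\Pi_k$ and $\Pi_{k+1}$.

By (10), we can choose noninteger points $\sigma_k\in\Pi_k\setminus X_k$. Comparing $H$ with $h_{L_k}$, we find
$$|H(\sigma_{k+1})-H(\sigma_k)|\le3\tau\lambda2^{-k/4},\qquad |H(t)-H(\sigma_k)|\le3\tau\lambda$$
for noninteger $t\in\Gamma_k\setminus X_0$. Since $\sigma_0\in I_j$, for small $\tau$ we conclude that
$$|H(t)-\eta_j|\le\lambda/50\quad\text{for all noninteger }t\in\bigcup_k\Gamma_k\setminus X_0.\tag{12}$$

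Let $\sigma^j$ be the last of the points $\sigma_k$ in chain $j$. If $i<j$, then $\sigma^j$ lies in some interval $J_k^i$ of chain $i$. By (12), it does not lie in $\Gamma_k^i$. Thus
$$t_k^i\le\sigma^j,\qquad R(\sigma^j)<R(t_k^i)/32.\tag{13}$$
For $(i,j)=(2,3)$, inequalities (11) and (13) give $R(\sigma^2)\ge R(t_k^2)>\Omega$. For $(i,j)=(1,2)$, we then obtain points $t'<t$ in $I$ with
$$\Omega<R(t)<R(t').$$

This is impossible. If $t^-\le(t')^-$, then $R(t)\ge R(t')$. If $t^-\ge t'$, then $R(t)\le\Omega$. If $(t')^-<t^-<t'$, then on $[t^-,t']$ the path joins the levels $F(t)$ and $F(t')$ without crossing either, and again $R(t)\le\Omega$. The lower bound for $\mathcal E(I)$ follows.

Integrate (9) and its reversed analog in $s$ and use (3). We conclude that, for almost every $U$, the function $\chi(s)=\langle B_n(U+sH),H\rangle$ increases by at least $c\|H\|^3$ on $(0,1)$. Applying this to the middle third of the segment gives
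$$\int_{2/3}^1\chi\,ds-\int_0^{1/3}\chi\,ds\ge c\|H\|^3$$
for almost every $U$. The left side is continuous in $U$, because $D$ and $\Phi$ are continuous. So the inequality holds for all $U$, and the monotonicity of $\chi$ finishes the proof. ∎

**Theorem 1.** *On the separable nonreflexive space $V$ there is a bijection $A:V\to V^*$ which satisfies (2) and is continuous from the norm topology to the weak\* topology. For every $f\in V^*$ and every proper lower semicontinuous convex function $\psi$ on $V$, there is a unique $u\in V$ with*
$$f-Au\in\partial\psi(u).\tag{14}$$
*In particular, (1) has a unique solution for every nonempty closed convex $K$. The solutions for two right-hand sides satisfy $\|u-\tilde u\|^2\le\|f-\tilde f\|_*$.*

PROOF. We construct the inverse of $A$. The difficulty is to keep its values in $V$ rather than in $V^{**}$, and we do this by folding the interval $[0,n]$.

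For nodes $0<a_1<\dots<a_m<b_m<\dots<b_1<n$, define $Q:E_n\to E_{m+1}$ by
$$(QF)_i=F(a_i)-F(b_i),\qquad 1\le i\le m.$$
Then $\|Q\|\le2$, and repetition of terms gives a right inverse of norm 1. For functionals supported in $[1,m]$, put $S_m=QB_n^{-1}Q^*$. By Lemma 4, the map $S=S_m$ satisfies
$$\langle f-h,Sf-Sh\rangle\ge c\|Sf-Sh\|^3,\qquad\langle f,Sf\rangle\ge c\|f\|_*^{3/2},\qquad S0=0.\tag{15}$$

Let $(f^j)$ be a dense sequence in $V^*$, with $f^j$ supported in $[1,j]$. The path $F^j=B_n^{-1}Q^*f^j$ depends only on $n$ and the first $j$ pairs $(a_i,b_i)$. Its maximum modulus has a bound depending only on $j$.

Choose the nodes inductively, starting from $Y_1=\{1,\dots,n-1\}$. Put $a_i=\min Y_i$ and $b_i=\max Y_i$. Then take $Y_{i+1}\subset Y_i\setminus\{a_i,b_i\}$ on which each of $F^1,\dots,F^i$ varies by at most $2^{-i-1}$. By the pigeonhole principle, we can retain a fraction of the points that is independent of $n$. So $m$ steps are possible when $n$ is large. With this choice,
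$$|(S_mf^j)_i|\le2^{-i}\qquad(i>j,\ m\ge j).$$

Along a diagonal subsequence, $S_mf^j$ therefore converges in the norm of $V$ for every $j$. The limit satisfies (15), so it is Hölder continuous. It extends to a continuous map $S:V^*\to V$ satisfying (15).

Add to $S$ the map $f\mapsto\sum_i2^{-i}\gamma(\langle f,\mathbf e_i\rangle)\mathbf e_i$, where $\gamma(t)=|t|^{1/2}\operatorname{sign}t$. Since
$$(t-t')(\gamma(t)-\gamma(t'))\ge\tfrac12|\gamma(t)-\gamma(t')|^3,$$
the sum, again denoted by $S$, satisfies (15) and is injective.

Given $f$ and $\psi$, put $J(h)=\psi^*(f-h)$, where $\psi^*$ is the Fenchel conjugate. This function is proper, convex, and weak\* lower semicontinuous, and it has a continuous affine minorant. Fix $h_0$ in its domain. On every finite-dimensional subspace $Y\subset V^*$ containing $h_0$, the coercive problem
$$w\in Y,\qquad\langle h-w,Sw\rangle+J(h)-J(w)\ge0\quad\forall h\in Y$$
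has a solution [2]. Testing with $h_0$ and using (15) shows that these solutions are uniformly bounded.

By monotonicity, we may replace $Sw$ by $Sh$. Since $Sh\in V$, the resulting condition on $w$ is weak\* closed. Hence a weak\* cluster point $w$ of the solutions satisfies
$$\langle h-w,Sh\rangle+J(h)-J(w)\ge0\qquad\forall h\in V^*.$$
Replace $h$ by $w+t(h-w)$ and let $t\downarrow0$. We obtain $Sw\in\partial\psi^*(f-w)$, that is,
$$f-w\in\partial\psi(Sw).$$

Taking for $\psi$ the indicator function of a point, we see that $S$ maps $V^*$ onto $V$. Put $A=S^{-1}$. Then $u=Sw$ solves (14). Multiplying $A$ by a constant, we get (2) from (15). Uniqueness and the stability estimate follow from (2).

If $v_k\to v$, then the sequence $Av_k$ is bounded. Each of its weak\* cluster points $w$ satisfies $\langle h-w,Sh-v\rangle\ge0$ for all $h$. As above, this gives $Sw=v$, and so $Av_k\to Av$ weak\*. ∎

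REMARK 1. Suppose that $(v^{**},w)\in V^{**}\times V^*$ is monotonically related to the graph of $A$. The last argument shows that $v^{**}=Sw\in V$. Thus $A$ is ultramaximally monotone and is defined on the whole of a nonreflexive space. This gives a negative answer to Problem 3.22 of [4].

We turn to the method of [1]. Let $W$ be a Hilbert space with norm $|\cdot|$ such that both embeddings $V\subset W\subset V^*$ are continuous and dense, and let $|v|\le\kappa\|v\|$. One example is $|v|^2=\sum2^{-i}v_i^2$. Let $P$ be the projection of $W$ onto the closure of $K$ in $W$. For $\varepsilon>0$ and $u^0\in V$, consider
$$Au_\varepsilon+\varepsilon^{-1}(u_\varepsilon-Pu_\varepsilon)=f,\qquad Au^{n+1}+\varepsilon^{-1}u^{n+1}=f+\varepsilon^{-1}Pu^n.\tag{16}$$

**Theorem 2.** *Let $A$ be the operator of Theorem 1, and let $W$ be as above. Then equations (16) have unique solutions in $V$, and*
$$\|u^{n+1}-u_\varepsilon\|^3\le\frac{(\kappa^3\varepsilon^{-1}+|u^0-u_\varepsilon|)^2}{4\varepsilon n^2}\qquad(n\ge1).$$
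*If $K$ is bounded in $V$ or closed in $W$, then $u_\varepsilon$ converges strongly in $V$ to the solution $u$ of (1) as $\varepsilon\to0$.*

PROOF. Both equations have the form (14), with $\psi=(2\varepsilon)^{-1}\operatorname{dist}_W^2(\cdot,K)$ and $\psi=(2\varepsilon)^{-1}|\cdot|^2$, respectively.

Put $d_n=|u^n-u_\varepsilon|$. Subtracting the equations and using that $P$ is nonexpansive, we get
$$\varepsilon\|u^{n+1}-u_\varepsilon\|^3\le d_{n+1}(d_n-d_{n+1})\le d_n^2/4 .$$
In particular, $d_{n+1}+\varepsilon\kappa^{-3}d_{n+1}^2\le d_n$. So, unless $d_{n+1}=0$,
$$d_{n+1}^{-1}-d_n^{-1}\ge(\kappa^3\varepsilon^{-1}+d_0)^{-1}.$$
The error estimate follows.

Testing the first equation with $u_\varepsilon-u$ gives
$$\|u_\varepsilon-u\|^3+\varepsilon^{-1}|u_\varepsilon-Pu_\varepsilon|^2\le\langle f-Au,u_\varepsilon-u\rangle.\tag{17}$$
Thus $u_\varepsilon$ is bounded in $V$, and $\operatorname{dist}_W(u_\varepsilon,K)\to0$.

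Take any sequence $\varepsilon\to0$. If $K$ is bounded, choose $v_\varepsilon\in K$ with $|u_\varepsilon-v_\varepsilon|\to0$. If $K$ is closed in $W$, pass to a subsequence converging weakly in $W$, and let $v_\varepsilon\in K$ be identically equal to its limit. In both cases $u_\varepsilon-v_\varepsilon$ is bounded in $V$ and tends to zero weakly in $W$. Since $W$ is dense in $V^*$, it also tends to zero weakly in $V$. As $\langle f-Au,v_\varepsilon-u\rangle\le0$, the upper limit of the right side of (17) is nonpositive. ∎

It remains to show that the modulus in (2) cannot be improved.

**Theorem 3.** *Let $\varphi\ge0$ be nondecreasing on $[0,1]$. A nonreflexive Banach space $X$ and a monotone operator $A:X\to X^*$ with*
$$\langle Au-Av,u-v\rangle\ge\varphi(\|u-v\|)\qquad\text{for }\|u-v\|\le1$$
*exist if and only if $\varphi(t)=O(t^3)$ as $t\to0$.*

PROOF. Sufficiency follows from Theorem 1. For necessity, recall that $A$ is locally bounded [9]. After rescaling, we may assume that on the unit ball $\|Ax\|_*\le1$ and the inequality holds for all pairs of points.

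Suppose first that $X$ contains the spaces $\ell_1^n$ uniformly. Take an index set with levels $j=0,\dots,k$, where level $j$ has $3\cdot2^j$ indices $\alpha$, each of weight $c_\alpha=2^{-j}/(3k+3)$. Choose unit vectors $x_\alpha$ with $\|\sum a_\alpha x_\alpha\|\ge\frac12\sum|a_\alpha|$. Let $\iota$ be an involution which, for each $j<k$, exchanges $2^{j+1}$ indices of level $j$ with as many indices of level $j+1$, and fixes the rest.

For a uniformly random permutation $\pi$, put $\xi=\sum c_\alpha x_{\pi\alpha}$ and $\xi'=\sum c_{\iota\alpha}x_{\pi\alpha}$. This pair is exchangeable, and $\|\xi-\xi'\|\ge1/6$. The number $\mathbb E\langle A\xi,x_{\pi\alpha}\rangle$ depends only on the level $j$ of $\alpha$; call it $\mu_j$. Then
$$\varphi(1/6)\le2\,\mathbb E\langle A\xi,\xi-\xi'\rangle=\frac{2(\mu_0-\mu_k)}{3k+3}.$$
Letting $k\to\infty$, we get $\varphi(1/6)=0$.

Otherwise $X$ has nontrivial type [10]. So there are numbers $\delta_k\to0$ such that $\mathbb E\|k^{-1}\sum_{i\le k}\pm y_i\|\le\delta_k$ whenever $\|y_i\|\le2$. By James's criterion (see [10]), there are $x_i$ and $f_j$ in the unit balls of $X$ and $X^*$ with $\langle f_j,x_i\rangle=1/2$ for $j\le i$ and $\langle f_j,x_i\rangle=0$ for $j>i$.

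For a set $S$ of $k$ indices, put $x_S=k^{-1}\sum_{i\in S}x_i$. By Ramsey's theorem and compactness, there are numbers $\alpha_0,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$ in $[-1,1]$ with the following property. For any prescribed accuracy, on a suitable infinite set of indices, $\langle Ax_S,x_l\rangle$ is approximated by $\beta_i$ if $l$ is the $i$th element of $S$, and by $\alpha_i$ if $l\notin S$ and exactly $i$ elements of $S$ precede $l$.

Let $S'$ arise from $S$ by replacing the elements in positions $i+1,\dots,i+m$ by $m$ indices that exceed all of them but occupy the same positions. Then $\|x_S-x_{S'}\|\ge m/(2k)$, and so
$$\frac km\,\varphi\Bigl(\frac m{2k}\Bigr)\le\frac2m\sum_{j=i+1}^{i+m}\beta_j-\alpha_i-\alpha_{i+m}.\tag{18}$$
For $m=1$ this shows that $b_j=\beta_j-(\alpha_{j-1}+\alpha_j)/2\ge0$.

Next take $k$ successive pairs of indices. Let $S$ contain a random element of each pair, and let $S'$ contain the other elements. Averaging $\langle Ax_S,x_S-x_{S'}\rangle$ gives $k^{-1}\sum b_j\le\delta_k$.

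The right side of (18) equals
$$\frac2m\sum_{j=i+1}^{i+m}b_j+\sum_{l=0}^m\gamma_l\alpha_{i+l},\qquad\text{where }\sum\gamma_l=\sum l\gamma_l=0,\quad\sum|\gamma_l|\le4.$$
Fix a smooth function $w\ge0$ with integral 1, supported in $(1/4,1/2)$. For $m\le k/4$, multiply (18) by $k^{-1}w(i/k)$ and sum over $i$. Collecting the coefficient of each $\alpha_j$ and applying Taylor's formula to $w$, we bound the right side by $C\delta_k+C(m/k)^2$. Taking $m=\lceil2tk\rceil$ and letting $k\to\infty$, we obtain $\varphi(t)\le Ct^3$ for $0<t<1/8$. ∎

REMARK 2. The use of Ramsey's theorem on nonreflexive sequences goes back to Brunel and Sucheston [11]. The obstruction in $\ell_1$ is akin to the failure of linear Markov cotype found by Ball [12]. A related rigidity result is that nontrivial Markov type forces superreflexivity [13].

REMARK 3. Theorems 1 and 2 concern the particular operator constructed here. They do not assert solvability for every operator on $V$ satisfying (2). Nor do we claim that $A$ is continuous into $V^*$ with the norm topology.

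Thus existence, uniqueness, stability, and approximation by the iterative penalty method can all hold for problem (1) in a space whose unit ball is not weakly compact. By [3, 4], solvability for all data cannot occur in such a space when the operator has a potential. In our example the nonpotential part is an elastoplastic hysteresis law, and it attains the critical modulus.
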